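# A Short Analysis of Follow-the-Perturbed-Leader with Unbounded Perturbations in Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-Both-Worlds (BOBW) guarantees for Follow-the-Perturbed-Leader (FTPL) rest on bounding the logarithmic derivative of an arm-selection probability by the rank and the loss gap of the arm. Lee, Honda, Ito and Oh (2025) proved such a bound for unimodal Fréchet-type perturbations on the real line whose right and left tail indices satisfy $\alpha>1$ and $\beta\ge\alpha+2$. We give a one-page, self-contained proof of their theorem. It deletes the trailing arms by Chebyshev's association inequality and then estimates two moments separately. It uses neither the derivative of the density nor any shape condition, and it applies whenever $\beta\ge\alpha+1$, which is the exact range in which the bound holds. We also derive the BOBW guarantee from first principles and recover the explicit regret bounds for Laplace-Pareto perturbations with smaller constants.

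## 1 Introduction

A multi-armed bandit problem has $K\ge2$ arms and lasts $T$ rounds. In round $t$, the environment fixes losses $\ell_t\in[0,1]^K$, and the agent picks an arm $I_t$ and sees $\ell_{t,I_t}$ alone. A policy has the BOBW property if its regret is near-optimal for both adversarial and stochastic losses (Bubeck and Slivkins, 2012). The standard example is Follow-the-Regularized-Leader with Tsallis entropy (Zimmert and Seldin, 2021).

FTPL (Kalai and Vempala, 2005) replaces the regularizer by random noise. This makes the policy easy to run but leaves its arm-selection probabilities implicit. Abernethy et al. (2015) controlled them through the hazard function and obtained $\mathcal O(\sqrt{KT\log K})$ regret. Honda et al. (2023) proved BOBW for the Fréchet distribution with shape $2$, and Lee et al. (2024) extended the analysis to a class of nonnegative Fréchet-type distributions. Lee et al. (2025) then treated perturbations that are unbounded on both sides. Their Theorem 4.1 and its consequence, Corollary 4.2, are the subject of this paper.

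Later work has reached adaptive learning rates (Lee et al., 2026), graph feedback (Lee and Yoo, 2026) and matroids (Chen and Honda, 2026). These papers use one-sided Fréchet or Pareto perturbations. To our knowledge, the original argument has remained the only proof of the two-sided theorem.

**Contribution** The original proof reduces the two-sided problem to a one-sided one, which is solved by finding and evaluating a worst-case loss vector. We show that neither stage is needed. Once the arms ranked behind a given arm are deleted, crude bounds on a numerator and a denominator already have the right order. The whole argument is Appendix B.

**Proposition 1.1 (informal).** *Let the perturbation have right tail index $\alpha>1$ and left tail index $\beta\in[\alpha+1,\infty]$. Then the stability bound of Lee et al. (2025) holds, FTPL has $\mathcal O(\sqrt{KT})$ adversarial regret, and it is a BOBW policy if $\alpha=2$. For $\beta<\alpha+1$, the stability bound fails already with three arms.*

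No lemma from the FTPL literature is used without proof.

## 2 Preliminaries

The vector $\ell_t$ may depend on the past, but not on the agent's randomness in round $t$. The pseudo-regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i^*}),\qquad i^*\in\arg\min_i\mathbb E\sum_{t=1}^T\ell_{t,i}.$$
In the stochastic setting, the $\ell_t$ are i.i.d. and $\Delta_i=\mathbb E[\ell_{t,i}-\ell_{t,i^*}]$. We write $x_+=x\vee0$ and $x_-=(-x)_+$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the perturbation distribution.

### 2.1 Follow-the-Perturbed-Leader policy

Let $r_1,\dots,r_K$ be i.i.d. with density $f$, distribution function $F$ and tail $\bar F=1-F$. For $\lambda\in\mathbb R^K$, define
$$\phi_i(\lambda)=\Pr\Big[i=\arg\min_j\{\lambda_j-r_j\}\Big],\qquad \phi_i'=\frac{\partial\phi_i}{\partial\lambda_i}.$$
In round $t$, FTPL draws a fresh perturbation $r_t$ and plays $I_t=\arg\min_j\{\hat L_{t,j}-r_{t,j}/\eta_t\}$, where $\hat L_t=\sum_{s<t}\hat\ell_s$ and $\eta_t$ is the learning rate. The conditional law of $I_t$ is thus $w_t=\phi(\eta_t\hat L_t)$.

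Losses are estimated by geometric resampling (Neu and Bartók, 2016). That is, $\hat\ell_t=N_t\ell_{t,I_t}e_{I_t}$, where $N_t$ counts fresh draws until $I_t$ is selected again. Let $\mathbb E_t$ condition on the past and on $\ell_t$. Given $I_t$, the count $N_t$ is geometric with parameter $w_{t,I_t}$, so
$$\mathbb E_t\hat\ell_{t,i}=\ell_{t,i},\qquad \mathbb E_t\hat\ell_{t,i}^2\le 2/w_{t,i}.\tag{1}$$

### 2.2 Previous analysis techniques

The known bound on $-\phi_i'/\phi_i$ is obtained in three stages.

1. Lee et al. (2025, Appendix B) write $\phi_i'$ as an integral of $f'$. They dominate its negative half by its positive half, using unimodality, the decay of $f'$ and $\beta\ge\alpha+2$.
2. Lemma 9 of Lee et al. (2024) shows that the resulting ratio of integrals is monotone in each $\lambda_j$, $j\neq i$, using the monotonicity of $f/F$. Following Honda et al. (2023), the better arms can then be tied with arm $i$ and the worse arms sent to infinity.
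3. Lemma 10 of the same paper evaluates this configuration through inverse moments of block maxima and incomplete Beta functions.

Chen and Honda (2026) also reduce to a problem with tied arms. From this line of work we keep the idea of discarding the worse arms, and we combine it with the threshold representation behind the hazard-function argument of Abernethy et al. (2015). The better arms are never moved, which is why no condition on $f/F$ appears.

### 2.3 Assumptions on perturbations

Lee et al. (2025) consider the unimodal distributions $\mathcal U_{\alpha,\beta}$ given by
$$\bar F(x)=\tfrac12\big(1-F_\alpha(x)\big),\qquad F(-x)=\tfrac12\big(1-F_\beta(x)\big),\qquad x\ge0.$$
Here $F_\gamma$ belongs to the class $\mathfrak D_\gamma$ of nonnegative Fréchet-type distributions with index $\gamma$ from Lee et al. (2024), and $\beta=\infty$ stands for a Gumbel-type left tail. We need only the following size estimates. Throughout, $\alpha>1$ and $p=1+1/\alpha\in(1,2)$.

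**Assumption 2.1.** $F(0)=1/2$, and there are constants $a,b,A,B>0$ such that

- **(T1)** $a(1+x)^{-\alpha}\le\bar F(x)\le b(1+x)^{-\alpha}$ for $x\ge0$;
- **(T2)** $f(x)\le A\bar F(x)^p$ for almost every $x\in\mathbb R$;
- **(T3)** $F(-x)\le B(1+x)^{-\alpha-1}$ for $x\ge0$.

Given (T1), condition (T2) just says that $f$ is bounded and is $\mathcal O(x^{-\alpha-1})$ as $x\to\infty$. Every $\mathcal U_{\alpha,\beta}$ with $\beta\in[\alpha+1,\infty]$ satisfies Assumption 2.1, as checked in Appendix A.

## 3 BOBW guarantee under tail conditions

We bound finite differences as well as the derivative. Define
$$S_i(\lambda)=\sup_{u>0}\frac{\phi_i(\lambda)-\phi_i(\lambda+ue_i)}{u\,\phi_i(\lambda)}.$$

**Theorem 3.1.** *Under Assumption 2.1, there are constants $C_1,C_2$, depending only on the distribution, such that for all $K\ge2$, $\lambda\in\mathbb R^K$ and $i\in[K]$,*
$$\frac{-\phi_i'(\lambda)}{\phi_i(\lambda)}\le S_i(\lambda)\le\frac{C_1}{\sigma_i^{1/\alpha}}\wedge\frac{C_2}{1+\lambda_i-\min_j\lambda_j}.$$
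*Here $\sigma_i$ is the position of $\lambda_i$ when the coordinates are sorted increasingly, with any tie-breaking.*

This contains Theorem 4.1 of Lee et al. (2025). It also covers their asymmetric Pareto example with $(\alpha,\beta)=(2,3)$, which lies outside the range $\beta\ge\alpha+2$. Since $S_i$ is exactly the quantity that appears in the regret decomposition, their Corollary 4.2 follows in the following form.

**Corollary 3.2.** *Under Assumption 2.1, FTPL with $\eta_t=mK^{\frac1\alpha-\frac12}/\sqrt t$, $m>0$, satisfies*
$$\mathrm{Reg}(T)\lesssim(m+m^{-1})\sqrt{KT}.$$
*If $\alpha=2$ and the losses are stochastic with a unique optimal arm, it also satisfies*
$$\mathrm{Reg}(T)\lesssim(m+m^{-1})^2\sum_{i\ne i^*}\frac{1+\log T}{\Delta_i}.$$

The constants are easy to track. We do so for the Laplace-Pareto distribution, whose density is $e^{2x}$ for $x<0$ and $(1+x)^{-3}$ for $x\ge0$.

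**Theorem 3.3.** *For Laplace-Pareto perturbations and $\eta_t=m/\sqrt t$, the two bounds of Corollary 3.2 can be taken to be*
$$\Big(20m+\frac4m\Big)\sqrt{KT}\qquad\text{and}\qquad\Big(268m+\frac4m\Big)^2\sum_{i\ne i^*}\frac{1+\log T}{\Delta_i}.$$

For every $m$, these coefficients are smaller than the leading coefficients $60\sqrt\pi\,m+5.7/m$ and $(60m+m^{-1})^2/0.035$ in Theorems 4.3 and 4.4 of Lee et al. (2025). The additive terms of order $K\log T$ and $K/\min_{i\ne i^*}\Delta_i$ in those theorems do not arise.

## 4 FTPL with heavier left tails

Lee et al. (2025, Proposition 5.5) used loss vectors $(0,d,\dots,d)$ to show that the gap bound can fail when the two tail indices are equal. The same vectors locate the exact threshold.

**Proposition 4.1.** *For $\mathcal U_{\alpha,\beta}$ with $0<\beta<\infty$, $K=3$ and $\lambda=(0,d,d)$ with $d\ge0$,*
$$\frac{-\phi_3'(\lambda)}{\phi_3(\lambda)}\gtrsim(1+d)^{-(\beta-\alpha)_+}.$$
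*Hence the conclusion of Theorem 3.1 holds for $\mathcal U_{\alpha,\beta}$ if and only if $\beta\ge\alpha+1$.*

*Remark 4.2.* This is a statement about stability and gives no lower bound on the regret.

## 5 Conclusion

We proved the stability bound for FTPL with two-sided perturbations from one association inequality and elementary tail estimates, and deduced the BOBW guarantee from it. The proof also shows the role of asymmetry. An arm that trails by $d$ can catch up through its own perturbation, with probability of order $d^{-\alpha}$, or through a fall of the leader, with probability of order $d^{-\beta}$. The gap bound requires the second event to be rarer by a factor of $d$. We leave open whether BOBW holds for $K\ge3$ when this requirement fails.

## References

- J. Abernethy, C. Lee and A. Tewari. Fighting bandits with a new kind of smoothness. NeurIPS, 2015.
- S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
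- B. Chen and J. Honda. A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104, 2026.
- J. Honda, S. Ito and T. Tsuchiya. Follow-the-Perturbed-Leader achieves best-of-both-worlds for bandit problems. ALT, 2023.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- C. Kim, J. Lee and M. Oh. Follow-the-Perturbed-Leader for decoupled bandits: Best-of-both-worlds and practicality. arXiv:2510.12152, 2025.
- J. Lee, J. Honda, S. Ito and M. Oh. Follow-the-Perturbed-Leader with Fréchet-type tail distributions: Optimality in adversarial bandits and best-of-both-worlds. COLT, 2024. arXiv:2403.05134.
- J. Lee, J. Honda, S. Ito and M. Oh. Revisiting Follow-the-Perturbed-Leader with unbounded perturbations in bandit problems. NeurIPS, 2025. arXiv:2508.18604 (whose numbering we use).
- J. Lee, J. Honda, S. Ito and C. Kim. Adaptive learning rates with surrogate probability for Follow-the-Perturbed-Leader. arXiv:2606.06043, 2026.
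- J. Lee and H. Yoo. Nearly linear-time Follow-the-Perturbed-Leader for weakly observable graph bandits. arXiv:2611.04307, 2026.
- M. Li, D. Kuhn and B. Taşkesen. Optimism in the face of ambiguity principle for multi-armed bandits. arXiv:2409.20440, 2024.
- G. Neu and G. Bartók. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. JMLR, 2016.
- J. Zhan, Y. Xin, C. Sun and Z. Zhang. Follow-the-Perturbed-Leader approaches best-of-both-worlds for the m-set semi-bandit problems. arXiv:2504.07307, 2025.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

## A Details on the perturbation class

Among the conditions that define $\mathfrak D_\gamma$ (Lee et al., 2025, Appendix A.1), we use three:

1. the hazard function $f_\gamma/(1-F_\gamma)$ is bounded;
2. the density $f_\gamma$ is eventually decreasing;
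3. the quantiles $q_k=\inf\{x:F_\gamma(x)\ge1-1/k\}$ satisfy $q_k\asymp k^{1/\gamma}$ for $k\ge2$.

For $q_k\le x<q_{k+1}$, we have $\frac1{k+1}\le1-F_\gamma(x)\le\frac1k$ and $x\asymp k^{1/\gamma}$. For $x<q_2$, we have $1-F_\gamma(x)\ge1/2$. Hence $1-F_\gamma(x)\asymp(1+x)^{-\gamma}$ on $[0,\infty)$. This gives (T1), and it gives (T3) when $\alpha+1\le\beta<\infty$.

Condition 1 makes $f_\gamma$ bounded, and condition 2 gives
$$f_\gamma(x)\le\frac2x\big(1-F_\gamma(x/2)\big)\lesssim x^{-\gamma-1}$$
for large $x$. So (T2) holds on $[0,\infty)$. It holds on $(-\infty,0)$ because $f$ is bounded and $\bar F\ge1/2$ there.

For $\beta=\infty$, the left half again has a bounded density by condition 1, and its tail decays faster than every power. Thus (T2) and (T3) hold in this case too.

## B Proof of Theorem 3.1: stability of arm-selection probabilities

After relabeling the arms and shifting $\lambda$, assume that $0=\lambda_1\le\dots\le\lambda_K$ and $\sigma_i=i$. Arm $i$ is selected when $r_i$ exceeds the independent threshold
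$$Y=\max_{j\ne i}\,(r_j+\lambda_i-\lambda_j).$$
Hence $\phi_i(\lambda+ue_i)=\mathbb E\bar F(Y+u)>0$ for all $u\in\mathbb R$. Since $\bar F$ is Lipschitz and $Y$ has a density, bounded convergence shows that $\phi_i'$ exists and $-\phi_i'(\lambda)=\mathbb Ef(Y)$. By (T2),
$$\bar F(y)-\bar F(y+u)\le Au\,\bar F(y)^p\qquad(y\in\mathbb R,\ u>0).\tag{2}$$
Therefore
$$\frac{-\phi_i'(\lambda)}{\phi_i(\lambda)}\le S_i(\lambda)\le A\,R(Y),\qquad\text{where}\quad R(Z):=\frac{\mathbb E[\bar F(Z)^p]}{\mathbb E[\bar F(Z)]}\le1.$$
This settles $i=1$. For $i\ge2$, it suffices to prove $R(Y)\lesssim1/s$, where $s=i^{1/\alpha}\vee(1+\lambda_i)$.

**Step 1: deleting the worse arms.** Let $X=\max_{j<i}(r_j+\lambda_i-\lambda_j)$. By independence, $\Pr[Y\le y]=\Pr[X\le y]\,G(y)$ for a nondecreasing $G:\mathbb R\to[0,1]$. For any random variable $Z$ and $\theta\ge1$, Fubini's theorem gives
$$\mathbb E[\bar F(Z)^\theta]=\int\theta\bar F(y)^{\theta-1}\Pr[Z\le y]\,f(y)\,dy.$$
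Let $\nu$ be the probability measure proportional to $\Pr[X\le y]f(y)\,dy$, and let $g=p\bar F^{p-1}$, which is nonincreasing. Then
$$R(Y)=\frac{\mathbb E_\nu[gG]}{\mathbb E_\nu[G]}\le\mathbb E_\nu[g]=R(X).\tag{3}$$
The inequality is Chebyshev's: integrate $(g(y)-g(y'))(G(y)-G(y'))\le0$ against $\nu\otimes\nu$.

Now put $W=\max_{j<i}r_j$. Because $0=\lambda_1\le\lambda_j\le\lambda_i$ for $j<i$,
$$W\vee(r_1+\lambda_i)\le X\le W+\lambda_i.$$

**Step 2: the numerator.** The variable $\bar F(W)$ is the minimum of $i-1$ independent uniform variables. It has mean $1/i$ and second moment $2/(i(i+1))$. As $p<2$, Jensen's inequality gives
$$\mathbb E[\bar F(W)^p]\le2^{p/2}\,i^{-p}.\tag{4}$$
Next, let $h(x)=\mathbb E[\bar F(r_1+x)^p]\le1$. Splitting on whether $r_1>-x/2$ gives $h(x)\le\bar F(x/2)^p+F(-x/2)$. By (T1), (T3) and $\alpha p=\alpha+1$, there is a constant $H$ with
$$h(x)\le H(1+x_+)^{-\alpha-1}\qquad(x\in\mathbb R).\tag{5}$$
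The two lower bounds on $X$ now yield
$$\mathbb E[\bar F(X)^p]\lesssim i^{-p}\wedge(1+\lambda_i)^{-\alpha-1}=s^{-\alpha-1}.$$

**Step 3: the denominator.** Let $c=(2b)^{1/\alpha}$. A union bound gives $\Pr[W>cs]\le ib(cs)^{-\alpha}\le1/2$. The upper bound on $X$ and (T1) then yield
$$\mathbb E[\bar F(X)]\ge\tfrac12\bar F(cs+\lambda_i)\ge\tfrac a2\big((c+1)s\big)^{-\alpha}.$$

Combining the three steps, $R(Y)\le R(X)\lesssim s^{-\alpha-1}/s^{-\alpha}=1/s$. ∎

## C Proof of Corollary 3.2

By (T1) and (T3), we can fix $\kappa$ with $\Pr[|r_1|>x]\le(\kappa/x)^\alpha$ for all $x>0$. Put $1/\eta_0=0$ and $\delta_t=1/\eta_t-1/\eta_{t-1}\ge0$. We use two lemmas, proved in Sections C.3 and C.4.

**Lemma C.1.** *It holds that*
$$\mathrm{Reg}(T)\le\sum_{t=1}^T\mathbb E\bigg[\eta_t\sum_iS_i(\eta_t\hat L_t)+\frac{2\alpha\kappa}{\alpha-1}\,\delta_t\sum_{i\ne i^*}w_{t,i}^{1-1/\alpha}\bigg].$$

**Lemma C.2.** *If $\alpha=2$, there is a constant $C_3$, depending only on the distribution, such that for every $\lambda$ and every arm $k$,*
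$$\sum_iS_i(\lambda)\le C_3\sum_{i\ne k}\sqrt{\phi_i(\lambda)}.$$

### C.1 Adversarial regret

Theorem 3.1 gives $\sum_iS_i\le C_1\frac\alpha{\alpha-1}K^{1-1/\alpha}$, and concavity gives $\sum_iw_{t,i}^{1-1/\alpha}\le K^{1/\alpha}$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}\delta_t=1/\eta_T$, Lemma C.1 yields
$$\mathrm{Reg}(T)\le\frac{2\alpha}{\alpha-1}\Big(C_1m+\frac\kappa m\Big)\sqrt{KT}.\tag{6}$$

### C.2 Stochastic regret

Let $\alpha=2$ and $Q=C_3m+4\kappa/m$. Since $\delta_t\le1/(m\sqrt t)$, the two lemmas give
$$\mathrm{Reg}(T)\le Q\sum_t\sum_{i\ne i^*}\mathbb E\sqrt{w_{t,i}/t}.$$
We finish with the self-bounding argument of Zimmert and Seldin (2021). Double this inequality and subtract the identity $\mathrm{Reg}(T)=\sum_t\sum_{i\ne i^*}\Delta_i\mathbb Ew_{t,i}$. Maximizing each summand over $w_{t,i}$ gives
$$\mathrm{Reg}(T)\le\sum_t\sum_{i\ne i^*}\mathbb E\Big[2Q\sqrt{w_{t,i}/t}-\Delta_iw_{t,i}\Big]\le\sum_t\sum_{i\ne i^*}\frac{Q^2}{t\Delta_i}\le Q^2\sum_{i\ne i^*}\frac{1+\log T}{\Delta_i}.\tag{7}$$
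This proves the corollary. ∎

### C.3 Proof of Lemma C.1

We use the potential method (Abernethy et al., 2015). As in Zhan et al. (2025) and Kim et al. (2025), a change of learning rate enters only the penalty term. Define
$$\Psi_t(L)=\mathbb E_r\min_j\big\{L_j-(r_j-r_{i^*})/\eta_t\big\}.$$
Then $\Psi_0(0)=0$ and $\Psi_T(L)\le L_{i^*}$. For $t\ge1$, the minimum has slope $1$ in $L_i$ where $i$ attains it and slope $0$ elsewhere, so $\nabla\Psi_t(L)=\phi(\eta_tL)$. With $i=I_t$, the definition of $S_i$ gives
$$\Psi_t(\hat L_{t+1})-\Psi_t(\hat L_t)=\int_0^{\hat\ell_{t,i}}\phi_i(\eta_t\hat L_t+\eta_txe_i)\,dx\ge\langle w_t,\hat\ell_t\rangle-\frac{\eta_t}2S_i(\eta_t\hat L_t)\,w_{t,i}\hat\ell_{t,i}^2.$$
Evaluating the minimum in $\Psi_{t-1}(\hat L_t)$ at the minimizer for $\Psi_t(\hat L_t)$ gives
$$\Psi_t(\hat L_t)-\Psi_{t-1}(\hat L_t)\ge-\delta_t\,\mathbb E_t[r_{t,I_t}-r_{t,i^*}].$$
Sum both inequalities over $t$. The left sides telescope to $\Psi_T(\hat L_{T+1})\le\hat L_{T+1,i^*}$. Taking expectations and using (1), we obtain
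$$\mathrm{Reg}(T)\le\sum_t\mathbb E\Big[\eta_t\sum_iS_i(\eta_t\hat L_t)+\delta_t(r_{t,I_t}-r_{t,i^*})\Big].$$

The last term can be bounded from the marginal tails alone, in the spirit of Li et al. (2024). For any event $E$ of probability $w$ and any $j$,
$$\mathbb E\big[|r_j|\mathbf 1_E\big]\le\int_0^\infty\big(w\wedge(\kappa/x)^\alpha\big)\,dx=\frac{\alpha\kappa}{\alpha-1}\,w^{1-1/\alpha}.$$
Apply this under $\mathbb E_t$ to each term on the right of
$$r_{t,I_t}-r_{t,i^*}\le\sum_{i\ne i^*}\big(|r_{t,i}|+|r_{t,i^*}|\big)\mathbf 1[I_t=i].\qquad∎$$

### C.4 Proof of Lemma C.2

Assume that $\min_j\lambda_j=0$, and let $M=\max_j(r_j-\lambda_j)$. Arm $i$ is selected if $r_i-\lambda_i>z$ and $r_j-\lambda_j\le z$ for all $j\ne i$. So, by (T1),
$$\phi_i(\lambda)\ge\frac{a\Pr[M\le z]}{(1+z+\lambda_i)^2}\qquad(z\ge0).\tag{8}$$
Like Honda et al. (2023), we distinguish whether arm $k$ dominates.

**Case (i): $\phi_k\le3/4$.** The law of $M$ is continuous and $\Pr[M\le0]\le F(0)=1/2$, so some $z\ge0$ has $\Pr[M\le z]=1/2$. Put $v_i=1/(1+z+\lambda_i)$. Then (8) gives $v_i\le\sqrt{2\phi_i/a}$, and a union bound gives
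$$\frac12=\Pr[M>z]\le b\sum_iv_i^2\le\frac b{1+z}\sum_iv_i.$$
By Theorem 3.1, the arms with $\sigma_i\le(1+z)^2$ contribute at most $2C_1(1+z)\le4bC_1\sum_iv_i$ to $\sum_iS_i$. Every other arm has $(1+z)S_i\le C_1$ and $\lambda_iS_i\le C_2$, hence $S_i\le(C_1+C_2)v_i$.

Finally, $\sqrt{\phi_k}\le\sqrt{3(1-\phi_k)}\le\sqrt3\sum_{i\ne k}\sqrt{\phi_i}$. The claim therefore holds with the constant
$$(1+\sqrt3)\sqrt{2/a}\,\big((4b+1)C_1+C_2\big).\tag{9}$$

**Case (ii): $\phi_k>3/4$.** Here $\lambda_k=0$, since $\lambda_j<\lambda_k$ would force $\phi_k\le\Pr[r_k>r_j]=1/2$. Thus $\Pr[M\le0]\ge\phi_k-\Pr[r_k>0]\ge1/4$, and (8) gives
$$\frac1{1+\lambda_i}\le2\sqrt{\phi_i/a}.$$
Together with $S_i\le C_2/(1+\lambda_i)$, this handles all $i\ne k$.

If arm $k$ is selected at $\lambda$ but not at $\lambda+ue_k$, then some other arm overtakes it. So, by (2),
$$\phi_k(\lambda)-\phi_k(\lambda+ue_k)\le\sum_{i\ne k}\Pr[\lambda_i-u\le r_i-r_k\le\lambda_i]\le\sum_{i\ne k}\big(1\wedge Au\,h(\lambda_i-u)\big).$$
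We separate short and long steps, as Lee and Yoo (2026) do for Pareto perturbations. If $u\le(1+\lambda_i)/2$, then (5) gives
$$h(\lambda_i-u)\le\frac H{1+(\lambda_i-u)_+}\le\frac{2H}{1+\lambda_i}.$$
Otherwise, $1\le2u/(1+\lambda_i)$. Dividing by $u\phi_k>3u/4$, we get $S_k\le3(AH\vee1)\sum_{i\ne k}(1+\lambda_i)^{-1}$. The claim therefore holds with the constant
$$\frac2{\sqrt a}\big(C_2+3(AH\vee1)\big).\tag{10}$$

Take $C_3$ to be the larger of (9) and (10). ∎

## D Proof of Theorem 3.3: Laplace-Pareto perturbation

Here $\bar F(x)=\frac12(1+x)^{-2}$ and $F(-x)=\frac12e^{-2x}$ for $x\ge0$. So Assumption 2.1 holds with $\alpha=2$, $a=b=1/2$ and $A=2^{3/2}$, and we may take $\kappa=1$.

We have $\bar F(y)^{3/2}\le(1+y_+)^{-3}$ and $1+x_+\le(1+(x+r_1)_+)(1+(r_1)_-)$. Since $\mathbb E[(1+(r_1)_-)^3]=23/8$, inequality (5) holds with $H=3$.

Use the notation of Appendix B. For $i=1$, we have $S_1\le A<5$. For $i\ge2$, the proof of (3) gives $S_i\le AR(Z)$ for any $Z$ such that $\Pr[Y\le y]/\Pr[Z\le y]$ is nondecreasing. Two choices qualify.

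- The variable $Z=r_1+\lambda_i$ qualifies by independence. Since $\mathbb E\bar F(Z)\ge\bar F(\lambda_i)/2$, inequality (5) gives $S_i\le4AH/(1+\lambda_i)\le34/(1+\lambda_i)$.
- The variable $Z=W$ qualifies because $f/F$ is nonincreasing for this distribution, which makes $F(y-d)/F(y)$ nondecreasing for each $d\ge0$. Since $\mathbb E\bar F(W)=1/i$, inequality (4) gives $S_i\le2^{9/4}/\sqrt i\le5/\sqrt i$.

Thus $C_1=5$ and $C_2=34$ are admissible. The constants (9) and (10) are then below $268$ and $169$, respectively. Substituting $C_1=5$, $C_3=268$ and $\kappa=1$ into (6) and (7) proves the theorem. ∎

## E Proof of Proposition 4.1

The threshold for arm $3$ is $Y=(r_1+d)\vee r_2$, which equals $r_2$ on the event $\{r_1\le-d,\ r_2>0\}$. The formula $-\phi_3'=\mathbb Ef(Y)$ from Appendix B needs only a bounded density. By the tail estimates of Appendix A,
$$-\phi_3'(\lambda)\ge F(-d)\int_0^\infty f(y)^2\,dy\gtrsim(1+d)^{-\beta},$$
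whereas
$$\phi_3(\lambda)\le\Pr[r_3-r_1>d]\le\bar F(d/2)+F(-d/2)\lesssim(1+d)^{-(\alpha\wedge\beta)}.$$
Dividing gives the lower bound. If $\beta<\alpha+1$, then $(\beta-\alpha)_+<1$, so the ratio is not $\mathcal O(1/d)$ as $d\to\infty$. The converse is Theorem 3.1. ∎
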